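# Ritz Values and Near-Optimal Convergence of the IDR(s) Approximation with Gaussian Shadow Vectors for Matrix Function Bilinear Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear forms $\mathbf u^\top f(A)\mathbf v$ with a large nonsymmetric matrix can be approximated from the Hessenberg decomposition generated by the IDR($s$) process. The existing error analysis assumes that the Ritz values stay in a prescribed set, and it does not show that the error decreases as the iteration proceeds. We analyze the method with Gaussian shadow vectors, in exact arithmetic, after $m=j(s+1)$ steps without breakdown. For every matrix and every $s\ge1$, we prove three results that hold with probability $1-\delta$. First, apart from the prescribed shifts, only $O(\log(m/\delta))$ Ritz values lie beyond a fixed level curve around the numerical range. Second, the resolvent error at a given point, tested against the shadow vectors, agrees with a computable indicator up to a condition number and a polynomial in $m/\delta$. Third, if $\mathbf u$ lies in the shadow space and the Ritz values outside a suitable contour are discarded, the error satisfies the Faber bound known for the Arnoldi method, up to a universal polynomial in $m/\delta$. For arbitrary $\mathbf u$, the same bound holds after a rank-one correction of the Hessenberg matrix that requires no further product with $A$.

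## 1. Introduction

This paper gives a convergence theory for a short-recurrence approximation of the bilinear form

$$\mathbf u^\top f(A)\mathbf v, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is large, $\|\mathbf u\|=\|\mathbf v\|=1$, $\|\cdot\|$ is the 2-norm, and $f$ is analytic near the numerical range $\mathcal F(A)$. Such quantities occur in Markov chain models, network analysis and time integration, where $A$ is often far from normal.

For symmetric matrices, the Lanczos approximation of (1.1) is a Gauss quadrature rule and is well understood [4]. For general matrices, Beckermann and Reichel [2] showed that $m$ Arnoldi steps give an error of at most

$$\frac{4}{1-r^{-1}}\;r^{-m}\max_{K_r}|f|, \tag{1.2}$$

where $K_r$ is bounded by the level curve $|\Phi|=r>1$ of the exterior conformal map $\Phi$ of a convex set $K\supset\mathcal F(A)$. This is the rate of best polynomial approximation on $K$, but it is obtained with long recurrences. Lanczos-type methods have short recurrences, but an unsuitable left starting vector can make them behave almost arbitrarily [5].

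The IDR($s$) method [20] uses $s$ left vectors, called shadow vectors, which are normally chosen at random. Random left vectors are known to prevent exact breakdown in closely related methods [22]. Sonneveld [19] explained the observed convergence of IDR($s$) by a model in which all test vectors are independent Gaussian vectors. That model is exact only in the first cycle, because later test vectors are generated from the same $s$ vectors. For Padé approximants of random power series, clustering of the poles was studied in [3].

Xue, Yue and Gu [21] proposed to approximate (1.1) by $\mathbf u^\top V_mf(H_m)\mathbf e_1$, using the IDR($s$) Hessenberg decomposition of [1]. In the tradition of [16, 11, 10], they derived an error expansion for fixed $m$ and used its first term as an indicator. They assume that $f$ is analytic on a large set containing $\mathcal F(H_m)$, report the localization of $H_m$ as an empirical observation, and leave stabilization to future work.

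Motivated by these questions, we show where the Ritz values lie (Theorem 3.3), which computable quantity measures the error (Theorem 3.4), and how fast the method converges (Theorems 3.6 and 3.7). The loss relative to (1.2) is a polynomial in $m/\delta$ that does not depend on $A$, $n$ or $s$. To our knowledge, no such bound has been published for IDR($s$).

The proofs have two ingredients. Certain residual vectors are gradients of low-degree rational functions of the shadow vectors, so an anti-concentration argument of Kane [12] controls their norms. A degree-independent inequality for analytic functions outside a convex set (Lemma 3.5) then converts these relative estimates into an absolute rate.

Section 2 recalls the IDR($s$) process, and Section 3 contains the error analysis. Section 4 gives examples, and Section 5 concludes. Two technical lemmas are proved in Appendix A.

## 2. The IDR(s) method

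Let $P\in\mathbb R^{n\times s}$ be the shadow matrix, and let $\mu_1,\mu_2,\dots$ be shifts. We use the process of [1, 21].

> **Algorithm 1 (IDR($s$) process).** Obtain $\mathbf v_1=\mathbf v,\dots,\mathbf v_{s+1}$ from $s$ Arnoldi steps. For $i=s+1,\dots,m$, put $k=\lfloor i/(s+1)\rfloor$ and proceed as follows.
> 1. Find $\tilde{\mathbf v}=\mathbf v_i-\sum_{l=1}^sc_l\mathbf v_{i-l}$ with $P^\top\tilde{\mathbf v}=0$.
> 2. Orthogonalize $(A-\mu_kI)\tilde{\mathbf v}$ against the vectors already generated with the same $k$.
> 3. Normalize the result to obtain $\mathbf v_{i+1}$.

The process yields

$$AV_m=V_mH_m+h_{m+1,m}\mathbf v_{m+1}\mathbf e_m^\top \tag{2.1}$$

with $H_m$ unreduced upper Hessenberg.

**Standing assumptions.** The arithmetic is exact. The data $A,\mathbf v$ are fixed, and $P$ has independent $N(0,1)$ entries. We consider the end of cycle $j\ge1$, and put
$$m=j(s+1),\qquad \ell=js,\qquad \Omega(x)=\prod_{k=1}^j(x-\mu_k).$$
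As in [21], we assume that the process does not break down. In particular, $\mathbf v,A\mathbf v,\dots,A^m\mathbf v$ are linearly independent. The events constructed below depend on $P$ alone, so the shifts may be chosen adaptively.

For a rational function $\varphi$ without poles on the spectrum of $A$, and a row $b=(b_1,\dots,b_s)$ of polynomials, write
$$L(\varphi)=P^\top\varphi(A)\mathbf v\in\mathbb C^s,\qquad \langle b,\varphi\rangle=\sum_{k=1}^sL_k(b_k\varphi).$$
The bracket is applied to matrix polynomials row by row. Let $\mathcal U$ be the space of rows of degree less than $j$, and $\mathcal V$ the space of polynomials of degree less than $\ell$. Both have dimension $\ell$. Let $D$ be the determinant of the bracket on $\mathcal U\times\mathcal V$ in the monomial bases.

If $D\ne0$, there are a unique monic polynomial $q$ of degree $\ell$ and a unique $s\times s$ matrix polynomial $B=x^jI+x^{j-1}\widehat B+\cdots$ such that

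$$\langle b,q\rangle=0\quad(b\in\mathcal U),\qquad \langle B,p\rangle=0\quad(p\in\mathcal V). \tag{2.2}$$

The following structure is essentially known [7, 17, 14].

**Proposition 2.1.** *Almost surely $D\neq0$, and then*
$$\chi(x):=\det(xI-H_m)=\Omega(x)q(x),\qquad \det B=q.$$

*Proof.* Choose $\mathbf p$ with $\mathbf p^\top A^i\mathbf v=0$ for $i<\ell-1$ and $\mathbf p^\top A^{\ell-1}\mathbf v=1$. For the columns $(A^\top)^{(k-1)j}\mathbf p$, $k=1,\dots,s$, the matrix defining $D$ is anti-triangular with unit antidiagonal. Thus $D$ is a nonzero polynomial in $P$.

Let $\Omega_k=\prod_{i\le k}(x-\mu_i)$. Let $\mathcal G_k$ consist of the polynomials $\Omega_kp$ with $L(x^ip)=0$ for $i<k$. These spaces decrease with $k$. If $\Omega_{k-1}p\in\mathcal G_{k-1}$ and $L(\Omega_{k-1}p)=0$, then $\Omega_kp\in\mathcal G_k$. By induction, the vectors generated with index $k$ are represented by polynomials in $\mathcal G_k$. Since (2.1) gives
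$$\chi(A)\mathbf v=h_{2,1}\cdots h_{m+1,m}\mathbf v_{m+1},$$
we have $\chi\in\mathcal G_j$. Hence $\chi=\Omega q$.

By (2.2), the maps $b\mapsto xb \bmod B$ on $\mathcal U$ and $p\mapsto xp\bmod q$ on $\mathcal V$ are adjoint for a nondegenerate pairing. Their characteristic polynomials, $\det B$ and $q$, therefore coincide. ∎

The eigenvalues of $H_m$ are thus the shifts and the zeros of $q$. We call the latter the *free Ritz values*. We also need the computable vector

$$\gamma:=\langle B,q\rangle=L(x^jq)=h_{2,1}\cdots h_{m+1,m}\,P^\top\mathbf v_{m+1}. \tag{2.3}$$

## 3. Error analysis of the IDR(s) approximation

Fix $0<\delta\le1/2$. Throughout, $C$ is an absolute constant that may change from line to line, and
$$M=(m/\delta)^C.$$
We write $a\lesssim b$ for $a\le Mb$. Since $s<m$, powers of $s$ are absorbed in $M$. By a union bound, imposing polynomially many of our estimates simultaneously only changes $C$.

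Let $K\supset\mathcal F(A)$ be compact and convex, and put $d(z)=\operatorname{dist}(z,K)$. Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. For $r>1$, the curve $\Gamma_r=\{|\Phi|=r\}$ bounds a compact convex set $K_r$.

Our theorems are invariant under translation and scaling of $A$. In proofs involving $K$, we therefore assume $0\in K$ and $\Phi'(\infty)=1$. The classical distortion theorems [15] then give

$$d(z)\le|z|\le4|\Phi(z)|,\qquad d(z)\ge\frac{(|\Phi(z)|-1)^2}{|\Phi(z)|},\qquad \left|\frac{\Phi'(z)}{\Phi(z)}\right|\le\frac4{d(z)}. \tag{3.1}$$

Moreover, $\|A\|\le8$ and $\|(zI-A)^{-1}\|\le1/d(z)$.

### 3.1. The representation of $E_m(f)$

A *contour* $\Gamma$ is the piecewise smooth, positively oriented boundary of a bounded open set containing $K$. It must avoid the eigenvalues of $H_m$. For $f$ analytic on and inside $\Gamma$, define

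$$F_m=\frac1{2\pi i}\oint_\Gamma f(z)\,\mathbf u^\top V_m(zI-H_m)^{-1}\mathbf e_1\,dz,\qquad E_m(f)=\mathbf u^\top f(A)\mathbf v-F_m. \tag{3.2}$$

If $\Gamma$ encloses all eigenvalues of $H_m$, this is the approximation of [21]. Otherwise, $f$ is replaced by zero near the eigenvalues outside $\Gamma$.

Some provision of this kind is needed when $f$ is only locally defined. For real data and $s=j=1$, the free Ritz value $P^\top A\mathbf v/P^\top\mathbf v$ has a Cauchy distribution, so no bounded set contains it almost surely.

Since $V_mp(H_m)\mathbf e_1=p(A)\mathbf v$ for $\deg p<m$, we have

$$\mathbf w(z):=(zI-A)^{-1}\mathbf v-V_m(zI-H_m)^{-1}\mathbf e_1=\frac{(zI-A)^{-1}\chi(A)\mathbf v}{\chi(z)}, \tag{3.3}$$

and

$$E_m(f)=\frac1{2\pi i}\oint_\Gamma f(z)\,\mathbf u^\top\mathbf w(z)\,dz. \tag{3.4}$$

Define $\sigma\in\mathcal U$ and the row $\tau=(\tau_1,\dots,\tau_s)$, with $\tau_k\in\mathcal V$, by
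$$\langle\sigma,p\rangle=[x^{\ell-1}]p\quad(p\in\mathcal V),\qquad \langle b,\tau_k\rangle=[x^{j-1}]b_k\quad(b\in\mathcal U),$$
where $[x^i]$ extracts a coefficient. With $\omega_z(x)=1/(z-x)$, put
$$g=L(\omega_z),\quad R=L(q\omega_z),\quad G_{kl}=L_k(\tau_l\omega_z),\quad S=\langle B,\omega_z\rangle,\quad S_0=\langle\sigma,\omega_z\rangle .$$
These functions of $z$ are analytic off the spectrum of $A$. The next lemma is a form of Mahler's duality for Hermite–Padé approximants [14].

**Lemma 3.1.** *Off the spectrum of $A$,*

$$B_{ab}(z)R(z)=L(B_{ab}q\,\omega_z),\qquad B_{ab}(z)G_{kl}(z)=I_{ab}I_{kl}+L_k(B_{ab}\tau_l\,\omega_z). \tag{3.5}$$

*With all functions evaluated at $z$,*

$$BR=qS,\qquad BG=I+S\tau,\qquad qS_0-\tau S=1,\qquad P^\top\mathbf w=R/q. \tag{3.6}$$

*The vectors $R-qg$ and $S-Bg$ are polynomials in $z$. As $z\to\infty$, we have $z^{j+1}R\to\gamma$ and $z^{\ell+1}S\to\gamma$.*

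*Proof.* For a polynomial $p$, the function $(p(z)-p(x))\omega_z(x)$ is a polynomial in both variables. As a polynomial in $x$, it has degree $\deg p-1$ and the leading coefficient of $p$. This proves that $R-qg$ and $S-Bg$ are polynomials.

Combining the same observation with (2.2) and the definitions of $\sigma,\tau$ gives (3.5), as well as
$$BR=\langle B,q\omega_z\rangle=qS,\qquad BG-I=\langle B,\tau\omega_z\rangle=S\tau,$$
$$\sigma R=\langle\sigma,q\omega_z\rangle=qS_0-1,\qquad \sigma G=\langle\sigma,\tau\omega_z\rangle=S_0\tau.$$
Equivalently,
$$\begin{pmatrix}S_0&-\sigma\\-S&B\end{pmatrix}\begin{pmatrix}q&\tau\\R&G\end{pmatrix}=I_{s+1}.$$
Multiplying in the opposite order gives $qS_0-\tau S=1$.

Likewise $L(\Omega q\omega_z)=\Omega(z)R(z)$, so (3.3) gives $P^\top\mathbf w=R/q$. The limits follow by expanding $\omega_z$ in powers of $1/z$. ∎

In particular, $P^\top\mathbf w$ does not depend on the shifts, and we define it at the shifts by continuation.

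Let $Q$ be an orthonormal basis matrix of $\operatorname{span}\{\mathbf v,\dots,A^m\mathbf v\}$, and put $\Lambda(z)=\|P^\top(zI-A)^{-1}Q\|_F$. Then

$$\|L(p\omega_z)\|\le\Lambda(z)\|p(A)\mathbf v\|\quad(\deg p\le m),\qquad \mathbb E\,\Lambda(z)^2\le s(m+1)\|(zI-A)^{-1}\|^2. \tag{3.7}$$

The following estimates are proved in Appendix A.1.

**Lemma 3.2.** *Let $\|A\|\le8$. Each of the following holds with probability at least $1-\delta$.*

*(i) We have $\gamma\ne0$ and $\|B_{ab}(A)q(A)\mathbf v\|\lesssim\|\gamma\|$ for all $a,b$. For all $z$ off the spectrum,*
$$\|B(z)\|\,\|R(z)\|\lesssim\Lambda(z)\|\gamma\|.$$

*(ii) At a fixed $z$ off the spectrum,*
$$\|\gamma\|\lesssim(1+|z|)\,|q|\,\|S\|,\qquad \|B\|\lesssim(1+\Lambda)|q|^{1/s},\qquad \|B\|\lesssim|B_{11}|.$$

*(iii) For normalized $K$, we have $\Lambda(z)\lesssim1/|\Phi(z)|$ whenever $|\Phi(z)|\ge1+1/(8m)$.*

### 3.2. Location of the Ritz values

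**Theorem 3.3.** *Zeros are counted with multiplicity.*

*(i) With probability at least $1-\delta$, the free Ritz values $\theta$ satisfy*
$$\sum_{\theta\notin K}\log^+\frac{|\Phi(\theta)|}{1+1/m}\le C\log\frac m\delta.$$
*Thus, for every $t>0$, at most $Ct^{-1}\log(m/\delta)$ of them have $|\Phi(\theta)|\ge(1+1/m)e^t$. The same holds for the zeros of $B_{11}$.*

*(ii) Let $\Delta$ be a closed disc with center $z_0$ that contains no eigenvalue of $A$, and put*
$$\kappa_\Delta=\|A-z_0I\|\max_{z\in\Delta}\|(zI-A)^{-1}\|.$$
*With probability at least $1-\delta$, the concentric disc of half the radius contains at most $C\log(m\kappa_\Delta/\delta)$ free Ritz values.*

*Proof.* (i) Choose $a$ with $|\gamma_a|\ge\|\gamma\|/\sqrt s$. The function $\Phi qS_a=\Phi(BR)_a$ is analytic outside $K$ and equals $\gamma_a$ at infinity. It vanishes at the zeros of $q$ outside $K$. By Lemma 3.2(i) and (iii), its modulus on $\Gamma_{1+1/m}$ is $\lesssim\|\gamma\|$. Jensen's formula in the variable $1/\Phi$ gives the assertion. For $B_{11}$, use $\Phi B_{11}R_a$ instead.

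(ii) Normalize so that $z_0=0$ and $\|A\|=1$. By Lemma 3.2(ii), some component of $qS$ has modulus at least $\|\gamma\|/M$ at $0$. By Lemma 3.2(i), its modulus on $\partial\Delta$ is $\lesssim\Lambda\|\gamma\|$. By (3.7) and Markov's inequality, the mean of $\Lambda^2$ over $\partial\Delta$ is $\lesssim\kappa_\Delta^2$. Now apply Jensen's formula and the concavity of the logarithm. Each zero in the smaller disc contributes at least $\log2$. ∎

### 3.3. A computable error indicator

Define

$$\xi(z)=\frac{\|\gamma\|}{|q(z)|^{1+1/s}}. \tag{3.8}$$

By Proposition 2.1 and (2.3), this is computable from the Hessenberg entries, the shifts and $P^\top\mathbf v_{m+1}$.

**Theorem 3.4.** *(i) Fix $z$ off the spectrum, and let $\kappa_z$ be the condition number of $zI-A$. With probability at least $1-\delta$,*
$$\frac{\xi(z)}{M\kappa_z}\le\|zI-A\|\,\|P^\top\mathbf w(z)\|\le M\kappa_z\,\xi(z).$$

*(ii) With probability at least $1-\delta$, for every contour $\Gamma\subset\{|\Phi|\ge1+1/m\}$, every $f$ analytic on and inside $\Gamma$, and every $\mathbf u=P\mathbf c$,*

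$$|E_m(f)|\le M\|\mathbf c\|\oint_\Gamma|f(z)|\,\xi(z)\,\frac{|dz|}{d(z)}. \tag{3.9}$$

*Proof.* Since $\det B=q$, we have $\|B\|\ge|q|^{1/s}$. Lemma 3.2(i) and (3.6) therefore give, for all $z$ simultaneously,

$$\|P^\top\mathbf w\|=\|R\|/|q|\lesssim\Lambda\,\xi. \tag{3.10}$$

At a fixed $z$, Lemma 3.2(ii) and $qS=BR$ give

$$\xi\lesssim(1+|z|)(1+\Lambda)\,\|R\|/|q|. \tag{3.11}$$

For (i), normalize so that $z=0$ and $\|A\|=1$. Then $\Lambda(0)\lesssim\kappa_z$ by (3.7) and Markov's inequality, and both bounds follow. For (ii), combine (3.10), Lemma 3.2(iii), (3.1) and (3.4). ∎

### 3.4. Convergence at the Faber rate

It remains to show that $\xi$ is small. The main tool is the following deterministic inequality, proved in Appendix A.2.

**Lemma 3.5.** *Let $X,Y_1,Y_2$ be analytic outside the convex set $K$ and vanish at infinity. Suppose that $|Y_1|,|Y_2|\le1$ on $\{|\Phi|\ge r_0\}$, where $r_0>1$, and that*
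$$(X-Y_1)(X-Y_2)=XT$$
*for a polynomial $T$ of any degree. Then, for $0<t\le1$,*
$$|X|\le13/t\quad\text{on }\{|\Phi|\ge r_0e^t\}.$$

The contour must keep some distance from the poles of $\xi$. For a polynomial $p$ of degree at most $m$, call $z$ *admissible for $p$* if
$$|\Phi(z)|\ge1+\frac1m\qquad\text{and}\qquad|z-\theta|\ge\frac{d(z)}{100m^2}\ \text{ for all zeros }\theta\text{ of }p.$$
A contour is admissible if all its points are.

Admissible level curves always exist. By (3.1),

$$\big|\log|\Phi(z')|-\log|\Phi(z)|\big|\le8t\qquad\text{if }|z'-z|\le t\,d(z),\quad t\le\tfrac12. \tag{3.12}$$

Each zero therefore excludes an interval of values of $\log\rho$ of length at most $0.16/m^2$. Consequently, for every $r\ge1+2/m$, there is an admissible curve $\Gamma_\rho$ with

$$re^{-1/(4m)}\le\rho\le r. \tag{3.13}$$

It can be found by inspecting the zeros. We now state the main result.

**Theorem 3.6.** *For every $A$ and every $s\ge1$, with probability at least $1-\delta$,*

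$$\xi(z)\le M|\Phi(z)|^{-m}\qquad\text{for all }z\text{ admissible for }q. \tag{3.14}$$

*On the same event, let $r\ge1+2/m$, let $f$ be analytic near $K_r$, and use in (3.2) any curve $\Gamma_\rho$ that is admissible for $q$ and satisfies (3.13). Then, for every $\mathbf u=P\mathbf c$,*

$$|E_m(f)|\le M\|\mathbf c\|\;r^{-m}\max_{K_r}|f|. \tag{3.15}$$

*Proof.* **Step 1: a uniform product bound.** For indices $a,k$, put
$$X=S_aR_k,\qquad Y_1=(Bg)_aR_k,\qquad Y_2=qS_ag_k .$$
These functions vanish at infinity, and
$$(X-Y_1)(X-Y_2)=X\,(S-Bg)_a\,(R-qg)_k.$$
The last two factors are polynomials by Lemma 3.1.

We have $\|g\|\le\Lambda$ and $qS=BR$. Hence Lemma 3.2(i) and (iii) give $|Y_1|,|Y_2|\lesssim\|\gamma\|$ for $|\Phi|\ge r_0:=1+1/(8m)$. After division by this bound, Lemma 3.5 with $t=1/(8m)$ gives $|X|\lesssim\|\gamma\|$ on $\Gamma_{1+1/m}$.

The function $X$ has a zero of order at least $(j+1)+(\ell+1)=m+2$ at infinity. The maximum principle for $\Phi^{m+2}X$ yields

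$$\|R\|\,\|S\|\lesssim\|\gamma\|\,|\Phi|^{-m-2}\qquad\text{for }|\Phi|\ge1+1/m. \tag{3.16}$$

**Step 2: a fixed point.** Fix $z$ with $|\Phi(z)|\ge1+1/m$. Use (3.11), then the first estimate of Lemma 3.2(ii), and finally (3.16) and (3.1). With probability at least $1-\delta$,

$$\xi(z)\lesssim(1+|z|)\frac{\|R\|}{|q|}\lesssim(1+|z|)^2\frac{\|R\|\,\|S\|}{\|\gamma\|}\lesssim|\Phi(z)|^{-m}. \tag{3.17}$$

**Step 3: all admissible points.** By Theorem 3.3(i), there is a deterministic $r_*$, with $4\le r_*\lesssim1$, such that all zeros of $q$ lie in $K_{r_*/2}$ with probability at least $1-\delta$.

The set $\mathcal A=\{1+1/m\le|\Phi|\le r_*\}$ lies in a disc of radius $4r_*$, and $d\ge1/(2m^2)$ on it. It therefore has a deterministic subset of cardinality $\lesssim1$ such that every $z\in\mathcal A$ is within $d(z)/(1000m^3)$ of a point $z'$ of the subset. Impose (3.17) at all these points.

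If $z\in\mathcal A$ is admissible, then
$$\left|\frac{q(z')}{q(z)}\right|\le\prod_\theta\left(1+\frac{|z'-z|}{|z-\theta|}\right)\le\left(1+\frac1{10m}\right)^m<2.$$
Thus $\xi(z)\le4\xi(z')$. By (3.12), $|\Phi(z')|^{-m}\le2|\Phi(z)|^{-m}$. This proves (3.14) on $\mathcal A$, which includes the admissible curve $\Gamma_{r_*}$.

Outside $\Gamma_{r_*}$, the function $\Phi^\ell/q$ is analytic, also at infinity, and
$$\xi|\Phi|^m=\|\gamma\|\,|\Phi^\ell/q|^{1+1/s}.$$
The maximum principle completes the proof of (3.14).

Finally, the convex curve $\Gamma_\rho$ has length at most $8\pi\rho$, and $d\ge\rho/(m+1)^2$ on it. Since $\rho^{-m}\le e^{1/4}r^{-m}$, inserting (3.14) into (3.9) gives (3.15). ∎

If $\mathbf u$ is a normalized Gaussian vector, it can be taken as the normalized first column $\mathbf p_1$ of $P$. Then $\|\mathbf c\|=1/\|\mathbf p_1\|\approx n^{-1/2}$.

For any contour admissible for $q$, (3.9) and (3.14) give
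$$|E_m(f)|\le M\|\mathbf c\|\oint_\Gamma|f|\,|\Phi|^{-m}\frac{|dz|}{d}.$$
This also covers the approximation of [21] with nothing discarded, provided that $\Gamma$ encloses all eigenvalues of $H_m$.

### 3.5. Arbitrary left vectors

When $\mathbf u$ is outside the shadow space, the shifts affect the error. We can replace them after the run by the zeros of $B_{11}$. Put

$$\widetilde\chi=B_{11}q,\qquad \widetilde H_m=H_m-\frac{\widetilde\chi(H_m)\mathbf e_1\,\mathbf e_m^\top}{\mathbf e_m^\top H_m^{m-1}\mathbf e_1}. \tag{3.18}$$

The polynomials $q$ and $B$ are determined by the moments $L(x^i)=P^\top V_mH_m^i\mathbf e_1$ with $i<m$. Thus the correction uses only $H_m$ and $P^\top V_m$, and its cost is independent of $n$. Since $\mathbf u^\top V_m$ can be accumulated during the run, $O(s)$ vectors of length $n$ suffice.

A different last-column correction, based on orthogonalization against the whole basis, was introduced for randomized Arnoldi in [6] and suggested for IDR($s$) in [21]. For $s=1$, the polynomial $\widetilde\chi=q^2$ is that of the conjugate gradient squared method [18].

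**Theorem 3.7.** *With probability at least $1-\delta$, the following hold for every unit vector $\mathbf u$, every $r\ge1+2/m$, every $f$ analytic near $K_r$, and every $\rho$ satisfying (3.13).*

*(i) Let $A$ be arbitrary. If $\widetilde H_m$ replaces $H_m$ in (3.2), and $\Gamma=\Gamma_\rho$ is admissible for $\widetilde\chi$, then*
$$|E_m(f)|\le M\,r^{-m}\max_{K_r}|f|.$$

*(ii) Let $A=W\operatorname{diag}(\lambda_i)W^{-1}$, and let the shifts be the zeros of the $j$th Faber polynomial of $K$. If $\Gamma=\Gamma_\rho$ is admissible for $q$, then the uncorrected approximation satisfies*
$$|E_m(f)|\le M\,\|W\|\,\|W^{-1}\|\;r^{-m}\max_{K_r}|f|.$$

*Proof.* (i) We have $\widetilde H_m^i\mathbf e_1=H_m^i\mathbf e_1$ for $i<m$, and
$$\widetilde H_m^m\mathbf e_1=H_m^m\mathbf e_1-\widetilde\chi(H_m)\mathbf e_1.$$
Hence $\widetilde\chi(\widetilde H_m)\mathbf e_1=0$. As $\mathbf e_1$ is cyclic, $\widetilde\chi$ is the characteristic polynomial of $\widetilde H_m$. Thus (3.3) holds with $\widetilde H_m$ and $\widetilde\chi$.

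Lemma 3.2(i) gives $\|\widetilde\chi(A)\mathbf v\|\lesssim\|\gamma\|$. At a fixed $z$ with $|\Phi(z)|\ge1+1/m$, Lemma 3.2(ii) and (3.17) give
$$\frac{\|\gamma\|}{|\widetilde\chi(z)|}\lesssim\frac{\|\gamma\|}{\|B\|\,|q|}\le\xi(z)\lesssim|\Phi(z)|^{-m}.$$
Theorem 3.3(i) covers all zeros of $\widetilde\chi$. Therefore Step 3 above, applied to $\Phi^m/\widetilde\chi$, extends this estimate to all points admissible for $\widetilde\chi$. Now use $\|(zI-A)^{-1}\|\le1/d(z)$ and integrate over $\Gamma_\rho$.

(ii) Put $\mathbf y=W^{-1}\mathbf v$. Since $|q|^{1/s}\le\|B\|_F$,
$$\sum_i|y_i|^2|q(\lambda_i)|^{2+2/s}\le\sum_{a,b}\|W^{-1}B_{ab}(A)q(A)\mathbf v\|^2\lesssim\|W^{-1}\|^2\|\gamma\|^2.$$
Hölder's inequality and $\|\mathbf y\|\le\|W^{-1}\|$ give
$$\|W^{-1}q(A)\mathbf v\|\lesssim\|W^{-1}\|\,\|\gamma\|^{s/(s+1)}.$$
At admissible points, (3.14) gives $\|\gamma\|^{s/(s+1)}/|q|=\xi^{s/(s+1)}\lesssim|\Phi|^{-\ell}$. Hence, for arbitrary shifts,

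$$\frac{\|\chi(A)\mathbf v\|}{|\chi(z)|}\lesssim\|W\|\,\|W^{-1}\|\;\frac{\max_K|\Omega|}{|\Omega(z)|}\;|\Phi(z)|^{-\ell}. \tag{3.19}$$

For the stated shifts, $\Omega$ is the Faber polynomial of the normalized set $K$. For convex $K$ it satisfies $|\Omega-\Phi^j|\le1$ outside $K$ [13]. Thus $\max_K|\Omega|\le2$, and $|\Omega|\ge|\Phi|^j/(m+1)$ on $\Gamma_\rho$. Inserting (3.19) into (3.3) and (3.4) finishes the proof. ∎

## 4. Examples

The following examples are analytical.

**Example 1 (Ritz values inside the numerical range).** Let $A$ be the cyclic shift of order $n>m$, and let $\mathbf v=\mathbf e_1$. All $m$ Arnoldi Ritz values equal $0$, although the spectrum lies on the unit circle. For $\Delta=\{|z|\le1/2\}$ we have $\kappa_\Delta=2$. By Theorem 3.3(ii), with probability at least $1-\delta$, only $O(\log(m/\delta))$ free IDR($s$) Ritz values lie in $\{|z|\le1/4\}$. Random oblique projection can therefore produce far fewer spurious Ritz values in such a region than orthogonal projection.

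**Example 2 (the leading-term indicator).** Let $f=\omega_z$ and $\mathbf u=P\mathbf c$. With expansion point $t_0$, the indicator of [21] equals
$$\eta_m=\frac{|\mathbf c^\top\gamma|}{|z-t_0|\,|\Omega(z)|\,|q(z)|}.$$
Suppose that $\mathcal F(A)$ lies in the unit disc and $z=2$. The choices $\mu_k\equiv1$ and $\mu_k\equiv-1$ give values of $\eta_m$ that differ by the factor $3^j$. By (3.6), they give the same error $\mathbf u^\top\mathbf w(z)$. Thus $\eta_m$ cannot track the error for all shifts when $\mathbf u$ is in the shadow space. Theorem 3.4 shows that $|q(z)|^{1/s}$ is the correct replacement for $|\Omega(z)|$.

**Example 3 (the exponential).** Let $K=\{|z-a|\le a\}$ and $f(z)=e^{-hz}$, with $a,h>0$. If $r=m/(ha)\ge1+2/m$, Theorem 3.7(i) gives
$$|E_m(f)|\le M\,e^{-ha}\left(\frac{e\,ha}{m}\right)^m.$$
Up to the factor $M$, this is the superlinear bound of Hochbruck and Lubich [8] for the Arnoldi method.

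## 5. Conclusions

With Gaussian shadow vectors, the free IDR($s$) Ritz values are localized up to logarithmically many exceptions, and the resolvent error in the shadow directions has a computable two-sided estimate. When the Ritz values outside an admissible level curve are discarded, the approximation attains the Arnoldi bound (1.2) up to a polynomial factor, with the same number of products with $A$. This holds for every matrix if $\mathbf u$ is in the shadow space or the correction (3.18) is used.

The results concern exact arithmetic and complete cycles. We have not optimized the exponent in $M$, so (3.9) justifies an indicator but is not a sharp numerical certificate. For the uncorrected method with $\mathbf u$ outside the shadow space, our bound requires diagonalizability.

## Appendix A. Proofs of the technical lemmas

### A.1. Proof of Lemma 3.2

We first adapt the rotation argument of Kane [12] to complex-valued rational functions.

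**Lemma A.1.** *Let $F$ be a quotient of complex homogeneous polynomials of degree at most $m$ in the entries of $P$. With probability at least $1-\delta$,*
$$\|\nabla F(P)\|_F\le36m^2\delta^{-2}|F(P)|.$$

*Proof.* We may assume $F\not\equiv0$. Let $P'$ be an independent copy of $P$, and let $p\not\equiv0$ be homogeneous of degree $k\le m$. Then
$$p(P\cos t+P'\sin t)=e^{-ikt}\,\tilde p(e^{2it}),$$
where $\tilde p$ has degree at most $k$ and is almost surely nonzero.

For uniformly distributed $t$ and $0<\varepsilon<1$, the point $e^{2it}$ is within $\varepsilon$ of a zero of $\tilde p$ with probability at most $m\varepsilon/2$. Otherwise, the logarithmic derivative in $t$ has modulus at most $m+2m/\varepsilon\le3m/\varepsilon$.

The law of $(P,P')$ is invariant under these rotations. Hence $|\partial_{P'}p(P)|\le(3m/\varepsilon)|p(P)|$ except with probability $m\varepsilon/2$. Apply this to the numerator and denominator of $F$, with $\varepsilon=\delta/(2m)$. Except with probability $\delta/2$,
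$$|\partial_{P'}F|\le12m^2\delta^{-1}|F|.$$

Given $P$, the real or the imaginary part of $\partial_{P'}F$ is Gaussian with variance at least $\|\nabla F\|_F^2/2$. Thus $|\partial_{P'}F|\ge(\delta/3)\|\nabla F\|_F$ except with probability $\delta/2$. Combining the two estimates proves the lemma. ∎

By Cramer's rule, Lemma A.1 applies to $D$ and to the entries of $\gamma$, $\widehat B$, $q(z)$, $B(z)$ and $S(z)$, for fixed $z$.

Let a dot denote differentiation in a direction $\dot P$, and put $[b,\varphi]=\sum_k\dot L_k(b_k\varphi)$. The rows of $\dot B$ lie in $\mathcal U$, and $\dot q\in\mathcal V$. Differentiating (2.2) gives

$$\langle b,\dot q\rangle=-[b,q]\quad(b\in\mathcal U),\qquad\langle\dot B,p\rangle=-[B,p]\quad(p\in\mathcal V). \tag{A.1}$$

Writing $B_a$ for row $a$ of $B$, we obtain, in every direction,

$$\dot\gamma_a=[B_a,q],\qquad \dot{\widehat B}_{al}=-[B_a,\tau_l]. \tag{A.2}$$

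We also use the special directions
$$\dot P^\top=NP^\top A^i,\qquad i\in\{0,1\},$$
where $N$ is the identity or a matrix unit. For these, $[b,\varphi]=\langle bN,x^i\varphi\rangle$.

Each quantity $F$ listed above depends on $P$ only through $P^\top Q_z$, where $Q_z$ is an orthonormal basis matrix of $\operatorname{range}(Q)+\operatorname{span}\{(zI-A)^{-1}\mathbf v\}$. For quantities independent of $z$, take $Q_z=Q$. Therefore
$$|\dot F|\le\|\nabla F\|_F\,\|P^\top A^iQ_z\|_F.$$
The last factor has second moment at most $64s(m+2)$. By Lemma A.1 and Markov's inequality, with probability at least $1-\delta$,

$$|\dot F|\lesssim|F|\qquad\text{for all listed }F\text{ and all special directions.} \tag{A.3}$$

**Proof of (i).** By (A.2), the columns of $\nabla\gamma_a$ are the vectors $B_{ab}(A)q(A)\mathbf v$. Lemma A.1 gives $\|B_{ab}(A)q(A)\mathbf v\|\lesssim\|\gamma\|$. Since $B_{11}q$ is monic of degree $m$, we have $B_{11}(A)q(A)\mathbf v\ne0$, and so $\gamma\neq0$. The bound for $\|B\|\,\|R\|$ follows from (3.5) and (3.7).

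**Proof of (ii).** For $i=1$, the first equation of (A.1) gives $\dot q=-\tau N\gamma$. Letting $N$ run through the matrix units in (A.3), we obtain

$$\|\tau(z)\|\,\|\gamma\|\lesssim|q(z)|. \tag{A.4}$$

For $i=1$ and $N=I$, the second equation gives $\dot B=-\gamma\sigma$. Since $x\omega_z=z\omega_z-1$ and $\langle B,1\rangle=0$, it follows that $\dot S=zS-\gamma S_0$. Thus
$$\|\gamma\|\,|S_0|\lesssim(1+|z|)\|S\|.$$
Multiply the identity $1=qS_0-\tau S$ by $\|\gamma\|$ and use the last two bounds. This proves the first estimate in (ii), and in particular $q(z)\ne0$.

For $i=1$, the quotient $\dot D/D$ is the trace of $b\mapsto xbN\bmod B$ on $\mathcal U$. This trace equals $-\operatorname{tr}(N\widehat B)$, so (A.3) gives $\|\widehat B\|\lesssim1$. By (A.2) and Lemma A.1,
$$\|B_{ab}(A)\tau_l(A)\mathbf v\|\lesssim1.$$
Hence (3.5) and (3.7) give $\|B\|\,\|G\|\lesssim1+\Lambda$.

By (3.6), $B^{-1}=G-R\tau/q$. Part (i) and (A.4) now show that $\|B\|\,\|B^{-1}\|\lesssim1+\Lambda$. Since $\|B^{-1}\|\ge|q|^{-1/s}$, the second estimate follows.

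For $i=0$, (A.1) gives $\dot B=NB-BN$. With $N=\mathbf e_k\mathbf e_1^\top$ and $k\neq1$, we have $\dot B_{11}=-B_{1k}$, so $|B_{1k}|\lesssim|B_{11}|$. With $N=\mathbf e_1\mathbf e_l^\top$, we have $\dot B_{1k}=B_{lk}-I_{lk}B_{11}$, so $|B_{lk}|\lesssim|B_{1k}|+|B_{11}|$. This proves the third estimate.

**Proof of (iii).** The function $\Phi(z)P^\top(zI-A)^{-1}Q$ is analytic outside $K$, including at infinity. By (3.7), (3.1) and Markov's inequality, its mean square over $\Gamma_{1+1/(16m)}$ with respect to $\arg\Phi$ is $\lesssim1$. Its squared Frobenius norm is subharmonic. At points with $|\Phi|\ge1+1/(8m)$, the corresponding Poisson kernel is $O(m)$. Hence $|\Phi|\Lambda\lesssim1$ there. ∎

### A.2. Proof of Lemma 3.5

We differentiate at a point of maximum modulus, as in Jack's lemma [9]. Put
$$Z=(X-Y_1)(X-Y_2)=XT.$$
If $Z\equiv0$, then $X$ equals $Y_1$ or $Y_2$, and there is nothing to prove. Otherwise, define
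$$\mathcal M(y)=\max\{|Z(z)|^{1/2}:\ |\Phi(z)|=r_0e^y\}.$$
This function is positive and nonincreasing. Since $|X|\le|Z|^{1/2}+1$, it suffices to show that $\mathcal M(t)<12/t$.

Suppose not, so that $\mathcal M\ge12/t$ on $[t/2,t]$. Fix $y$ in this interval, put $r=r_0e^y$, and let $z_0$ maximize $|Z|$ on $\Gamma_r$. The number $\nu=\Phi(z_0)/\Phi'(z_0)$ is an outward normal at $z_0$. Put
$$\kappa=-\nu\frac{Z'(z_0)}{Z(z_0)},\qquad\lambda=\nu\frac{X'(z_0)}{X(z_0)}.$$
The tangential derivative of $|Z|$ vanishes at $z_0$, so $\kappa$ is real.

**Step 1: the zeros of $T$.** Let $\zeta=\Phi/r$. For a zero $a$ of $T$ outside $K_r$, put
$$\beta_a=\frac{\zeta-\zeta(a)}{1-\overline{\zeta(a)}\,\zeta}.$$
Then $g_a=-\log|\beta_a|$ is the Green function of the exterior of $K_r$ with pole $a$.

Count these zeros with multiplicity. The function $\zeta^2Z/\prod_a\beta_a$ is analytic on the closed exterior of $K_r$, including at infinity, and has modulus $|Z|$ on $\Gamma_r$. Its modulus is therefore maximal at $z_0$. Differentiation in the direction $\nu$ gives

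$$\kappa\ge2+\sum_a\partial_\nu g_a(z_0), \tag{A.5}$$

and every term of the sum is nonnegative.

**Step 2: convexity.** The half-plane $\Pi=\{\operatorname{Re}((z-z_0)/\nu)>0\}$ lies outside $K_r$. A zero $a\notin\Pi$ of $T$ satisfies $\operatorname{Re}(\nu/(z_0-a))\ge0$.

For a zero $a\in\Pi$, let $a^*$ be its reflection in $\partial\Pi$. On $\Pi$, the function $g_a$ dominates the Green function $\log|(z-a^*)/(z-a)|$ of the half-plane. Both vanish at $z_0$, so
$$\partial_\nu g_a(z_0)\ge-2\operatorname{Re}\frac{\nu}{z_0-a}.$$
Summing over all zeros of $T$ and using (A.5), we find $\operatorname{Re}(\nu T'/T)(z_0)\ge1-\kappa/2$. Since $X=Z/T$, this gives

$$\operatorname{Re}(2\lambda+\kappa)\le-2. \tag{A.6}$$

**Step 3: comparison of $Z$ with $X^2$.** At $z_0$, the numbers $|X-Y_1|$ and $|X-Y_2|$ have product $\mathcal M(y)^2$ and differ by at most $2$. Both are thus at least $1/\varepsilon$, where
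$$\varepsilon=\frac1{\mathcal M(y)-2}\le\frac1{10}.$$
Cauchy's estimate in the variable $\log\Phi$ gives $|\nu Y_i'(z_0)|\le2/t$. Logarithmic differentiation of $Z=(X-Y_1)(X-Y_2)$ yields
$$-\kappa=2\lambda(1+\varepsilon_1)-\varepsilon_2,\qquad \varepsilon_1=\frac12\sum_{i=1}^2\frac{Y_i}{X-Y_i},\quad \varepsilon_2=\sum_{i=1}^2\frac{\nu Y_i'}{X-Y_i}.$$
Here $|\varepsilon_1|\le\varepsilon$ and $|\varepsilon_2|\le4\varepsilon/t$. By (A.6),
$$2\le|2\lambda+\kappa|=\left|\frac{\varepsilon_2+\kappa\varepsilon_1}{1+\varepsilon_1}\right|\le2\varepsilon\left(\frac4t+\kappa\right).$$
Consequently,
$$\kappa\ge\mathcal M(y)-2-\frac4t\ge\frac{\mathcal M(y)}2.$$

**Step 4: integration.** Along the curve $\arg\Phi=\arg\Phi(z_0)$, we have $\mathcal M^2\ge|Z|$, with equality at $z_0$. Wherever $\mathcal M$ is differentiable, this implies $(\log\mathcal M)'=-\kappa/2$. Hence
$$\left(\frac1{\mathcal M}\right)'=\frac{\kappa}{2\mathcal M}\ge\frac14\qquad\text{almost everywhere on }[t/2,t].$$
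Since $1/\mathcal M$ is positive and nondecreasing, integration gives $1/\mathcal M(t)\ge t/8$. This contradicts $\mathcal M(t)\ge12/t$. ∎
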